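\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\title{A short proof of posterior consistency for the three-level enriched Dirichlet process, with its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Enriched Dirichlet processes are a standard tool in Bayesian nonparametric regression and causal inference. Roy, Daniels, Kelly and Roy (2022) introduced a three-level version for covariates, mediators and an outcome, and stated that its posterior is weakly consistent at every distribution. Their argument rests on a long variance calculation. The statement also needs a correction, since it can fail when a covariate or a mediator is continuous. In this paper, we give a short argument that finds the limit of the posterior for every true distribution and every choice of the prior parameters. It uses the mean and variance of an ordinary Dirichlet process, one telescoping sum and the law of large numbers. The limit is the truth whenever the covariates and mediators are discrete. In general, it is the truth if and only if the prior guesses for the conditional distributions are correct at almost all conditioning values that are not atoms. Thus we prove the stated conclusion in every case in which it holds, and disprove it in all others.
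\end{abstract}

\section{Introduction}\label{intro}

Posterior consistency is a basic requirement for a Bayesian nonparametric (BNP) procedure. It asks that the posterior concentrate at the distribution generating the data as the sample grows. The Dirichlet process (DP) of \citet{ferguson} has this property at every distribution, but it has only one precision parameter. \citet{wade} proposed the more flexible enriched Dirichlet process (EDP), which gives independent DP priors to a marginal distribution and to each conditional distribution. Motivated by mediation analysis, \citet{roy} added a third level, and called the resulting prior EDP3.

The large sample theorem of \citet[Theorem 4.2]{roy} asserts that the EDP3 posterior is weakly consistent at every probability measure on a product of three Polish spaces. Its proof first computes the posterior mean of the probability of a rectangle. It then expands the second moment into five integrals and the variance into six, and refers to the proofs of Lemma 1 and Theorem 6 of \citet{wade} for the omitted steps. These two papers are the closest earlier work, and we know of no other proof of the assertion.

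Other extensions of the DP are known to lose consistency at continuous distributions. \citet{james} showed that the Pitman--Yor posterior then converges to a mixture of the truth and the prior guess. \citet{deblasi} reviewed similar results for Gibbs-type priors, and \citet{linero} obtained such limits for a DP with a random precision parameter. From this literature we take the plan of finding the limit first and comparing it with the truth afterwards. We also use the usual mean and variance argument for a single DP, and the usual reduction to countably many test functions; both appear, for example, in \citet{linero}. Finally, it is familiar that independent DP priors share no information across covariate values, which is one motivation for dependent Dirichlet processes (see \citealp{quintana}).

In this paper, we have two objectives: (a) \textit{to remove the joint moment calculation from the consistency proof}, and (b) \textit{to determine exactly when the conclusion is true}. The second is unavoidable, because the theorem is false as printed (Example \ref{ex}). We therefore keep its hypotheses unchanged and prove convergence to an explicit limit. The idea is to follow each observation through the three levels, stopping at the first conditioning value that has probability zero under the truth. Before that point, every DP it meets has infinitely many observations to learn from. From that point on, it shares no DP with any other observation, so the remaining terms are independent.

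The rest of the paper proceeds as follows. Section \ref{model} describes the prior and derives its posterior. Section \ref{theory} gives the counterexample and states the results, and Section \ref{dis} contains a discussion. The proofs are in Appendix \ref{proofs}. They use no result of \citet{wade} or \citet{roy}.

\section{BNP Model and its Posterior}\label{model}

We write $Gg=\int g\,dG$. Let $\beta$ be a measure on a Polish space with total mass $b\in(0,\infty)$, put $\bar\beta=\beta/b$, and let $G\sim DP(\beta)$. Thus the masses that $G$ gives to a finite partition $(A_j)$ are Dirichlet distributed with parameters $(\beta(A_j))$. We need three facts from \citet{ferguson}. First, $G$ is almost surely discrete. Second, if $T\mid G\sim G$, then $G\mid T\sim DP(\beta+\delta_T)$. Third, for measurable $0\le g\le1$,
\begin{equation}\label{dp}
E(Gg)=\bar\beta g,\qquad \Var(Gg)=\frac{\bar\beta(g^2)-(\bar\beta g)^2}{b+1}\le\frac1{b+1}.
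\end{equation}

Let $\Zs=\Xs\times\Ms\times\Ys$ be a product of complete separable metric spaces. We regard a point $z=(x,m,y)$ as a leaf of a tree, reached along its prefixes
\[
\varnothing\ \to\ x\ \to\ (x,m)\ \to\ (x,m,y).
\]
The first three prefixes are called \textit{nodes}, and we say that $z$ \textit{visits} them. We write $vt$ for the node $v$ followed by one more coordinate $t$. The parameters of the prior are a measure $\alpha$ on $\Xs$ and measurable kernels $\mu(\cdot,x)$ on $\Ms$ and $\gamma(\cdot,m,x)$ on $\Ys$. All these measures are finite and nonzero, as DP parameters must be. We index them by the nodes:
\[
\beta_\varnothing=\alpha,\qquad \beta_x=\mu(\cdot,x),\qquad \beta_{(x,m)}=\gamma(\cdot,m,x).
\]
The total mass of $\beta_v$ is denoted by $b_v$, and $\bar\beta_v=\beta_v/b_v$ is the prior guess at $v$.

\begin{defn}\label{def}
Draw $P_\varnothing\sim DP(\beta_\varnothing)$. At each atom $x$ of $P_\varnothing$, independently draw $P_x\sim DP(\beta_x)$. At each atom $m$ of each $P_x$, independently draw $P_{(x,m)}\sim DP(\beta_{(x,m)})$. We write $P\sim EDP3(\alpha,\mu,\gamma)$ for the discrete random probability measure
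\[
P\{(x,m,y)\}=P_\varnothing\{x\}\,P_x\{m\}\,P_{(x,m)}\{y\}.
\]
\end{defn}

This is Definition 4.1 of \citet{roy}, except that we do not draw the conditional distributions that have no effect on $P$.

Let $Z_i=(X_i,M_i,Y_i)$, $i\le n$, be modeled as independent draws from $P$. Let $I_v$ be the set of $i\le n$ such that $Z_i$ visits $v$, let $n_v=|I_v|$, and let $t_{v,i}$ be the coordinate of $Z_i$ that follows $v$. The posterior $Q_n$ is given by Definition \ref{def} with $\beta_v$ replaced by
\begin{equation}\label{post}
\beta_{n,v}=\beta_v+\sum_{i\in I_v}\delta_{t_{v,i}}.
\end{equation}
To see this, reveal $Z_1$ one coordinate at a time. When the part already revealed is $v$, the next coordinate $t$ is drawn from $P_v$ alone. Revealing it changes the law of $P_v$ to $DP(\beta_v+\delta_t)$. It changes neither the law of the variables outside the subtree at $v$, nor the conditional law, given $P_v$, of those below $v$. This proves \eqref{post} for $n=1$, and induction gives the general case.

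We write $E_n$ for expectation under this posterior construction, with the data held fixed. Each $t_{v,i}$ is an atom of $\beta_{n,v}$, and hence almost surely of $P_v$. So $P_v$ is defined at every node visited by the data.

\section{Theoretical Development}\label{theory}

In this section, $Z_1,Z_2,\dots$ are independent with an arbitrary distribution $\pi$ on $\Zs$. The probability measures on $\Zs$ carry the weak topology. The posterior is \textit{consistent at} $\pi$ if $Q_n$ converges weakly to $\delta_\pi$, $\pi^\infty$-almost surely. Theorem 4.2 of \citet{roy} claims this for all $\pi$.

\subsection{A Counterexample to the Unrestricted Statement}

\begin{example}\label{ex}
Take $\Xs=[0,1]$ and $\Ms=\Ys=\{0,1\}$. Let $\alpha$ be Lebesgue measure and let every other $\beta_v$ be counting measure. Under $\pi$, let $X$ be uniform and $M=Y=1$. Almost surely the $X_i$ are distinct. The posterior mean of $P_x\{1\}$ is then $2/3$ at each observed $x$ and $1/2$ elsewhere, so that
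\[
E_nP(M=1)=\frac{n}{n+1}\cdot\frac23+\frac1{n+1}\cdot\frac12\longrightarrow\frac23,
\qquad\text{whereas}\qquad \pi(M=1)=1.
\]
Since $P\mapsto P(M=1)$ is bounded and weakly continuous, consistency fails.
\end{example}

Another version of the posterior would not help. On samples with distinct $x_i$, the prior predictive law in this example has the positive density $1/(4^n n!)$ with respect to the product of Lebesgue and counting measures. It therefore dominates $\pi^n$, and all versions of the posterior agree $\pi^\infty$-almost surely.

The faulty step in \citet[Appendix B.3]{roy} is the limit of the posterior mean. In our notation, it replaces $(\beta_x\{m\}+n_{(x,m)})/(b_x+n_x)$ by $n_{(x,m)}/n_x$, and does the same at the third level. But the counts need not grow with $n$. In Example \ref{ex}, the two ratios stay equal to $2/3$ and $1$.

\subsection{Posterior Limit and Consistency}

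Let $p_v$ be the probability that a draw from $\pi$ visits the node $v$. We call $v$ \textit{recurrent} if $p_v>0$. The set $R$ of recurrent nodes consists of the root and the atoms of the marginals $\pi_X$ and $\pi_{XM}$. It is countable, it contains every prefix of each of its members, and $\sum_{v\in R}p_v\le3$.

\begin{defn}\label{limit}
Let $\tau(z)$ be the shortest prefix of $z$ that is not in $R$; thus $\tau(z)=z$ if $(x,m)\in R$. Let $K(z,\cdot)$ be the law of the following random point. Keep the coordinates in $\tau(z)$, and draw the remaining ones in order from the normalized measures \eqref{post}, computed from the single observation $z$. Set
\[
\pi^*=\int K(z,\cdot)\,\pi(dz).
\]
\end{defn}

Since $R$ is countable and each draw uses a measurable kernel, $K$ is a measurable kernel. An explicit formula for it is given in \eqref{K} below.

\begin{thm}\label{main}
Let $P\sim EDP3(\alpha,\mu,\gamma)$. For every probability measure $\pi$ on $\Zs$, the posterior $Q_n$ converges weakly to $\delta_{\pi^*}$, $\pi^\infty$-almost surely. (See Appendix \ref{pf1} for the proof.)
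\end{thm}

If $\pi_{XM}$ is discrete, then $K(z,\cdot)=\delta_z$ for $\pi$-almost every $z$. Theorem \ref{main} then gives consistency at once, with no condition on the outcome or on the prior. The next theorem settles all cases.

\begin{thm}\label{crit}
The posterior is consistent at $\pi$ if and only if both of the following hold:
\begin{enumerate}
\item[(C1)] $\pi_{M|X}(\cdot\mid x)=\bar\beta_x$ for $\pi_X$-almost every $x$ that is not an atom of $\pi_X$;
\item[(C2)] $\pi_{Y|XM}(\cdot\mid x,m)=\bar\beta_{(x,m)}$ for $\pi_{XM}$-almost every $(x,m)$ that is not an atom of $\pi_{XM}$.
\end{enumerate}
(See Appendix \ref{pf2} for the proof.)
\end{thm}

In particular, suppose that $\Ys$ contains two distinct points $y_0,y_1$. Then a given prior is consistent at \textit{every} $\pi$ exactly when $\Xs\times\Ms$ is countable. Indeed, an uncountable Polish space carries a nonatomic probability measure $\nu$, and (C2) cannot hold for both $\nu\otimes\delta_{y_0}$ and $\nu\otimes\delta_{y_1}$.

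\section{Discussion}\label{dis}

The EDP3 posterior learns a conditional distribution where the conditioning value recurs, and retains part of the prior guess everywhere else. Splitting the tree along this boundary gives both a short proof and the correct limit. A joint second moment calculation must track every way in which two paths can share their coordinates. Our argument instead estimates one DP at a time and adds the errors, and it needs no uniform bound on the masses $b_v$.

The proof of Theorem \ref{main} applies to any finite number of levels. Taking $\Ys$ to be a single point gives the two-level process of \citet{wade}, for which (C1) alone is necessary and sufficient. An unrestricted consistency statement for that process therefore needs the same correction.

Like the theorem they correct, our results concern observations drawn directly from $P$. In their data analysis, \citet{roy} use $P$ as the mixing distribution of a mixture model. Example \ref{ex} does not show that this mixture model is inconsistent; that is a separate question.

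\appendix
\section*{Appendix}
\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{pf1}

\begin{proof}
Fix a measurable $f:\Zs\to[0,1]$. Almost every data sequence has the following properties:
\begin{enumerate}
\item[(i)] no node outside $R$ is visited twice;
\item[(ii)] $n_v/n\to p_v$ for each $v\in R$, and $\sum_{v\in R}n_v/n\to\sum_{v\in R}p_v$;
\item[(iii)] $n^{-1}\sum_{i\le n}Kf(Z_i)\to\pi^*f$.
\end{enumerate}
Property (i) holds because, given that $Z_i$ visits $v\notin R$, any other observation does so with probability $p_v=0$. The other two are the strong law of large numbers. Fix such a sequence. Let $U_v\in[0,1]$ be the mean of $f$ under $P$ given the prefix $v$, that is,
\[
U_z=f(z)\ \text{ at a leaf},\qquad U_v=\sum_tP_v\{t\}\,U_{vt}\ \text{ at a node}.
\]
In particular, $U_\varnothing=Pf$.

\medskip\noindent\textit{Step a: one node.} For $n_v\ge1$, put $\bar U_v=n_v^{-1}\sum_{i\in I_v}U_{vt_{v,i}}$ and $\Delta_v=U_v-\bar U_v$. For $n_v=0$, put $\Delta_v=0$. Then $|\Delta_v|\le1$, and we claim that for $n_v\ge1$,
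\begin{equation}\label{node}
E_n|\Delta_v|\le \frac{2b_v}{n_v}+\frac1{\sqrt{n_v}}.
\end{equation}
Let $O=\{t_{v,i}:i\in I_v\}$, and let $g(t)=U_{vt}$ on the finite set $O$ and $g=0$ elsewhere. Then $0\le U_v-P_vg\le P_v(O^c)$, and $E_nP_v(O^c)\le b_v/n_v$. By construction, $g$ is independent of $P_v$. So \eqref{dp} shows that, given $g$, the variable $P_vg$ has variance at most $1/n_v$ and mean $(\beta_vg+n_v\bar U_v)/(b_v+n_v)$. This mean is within $b_v/n_v$ of $\bar U_v$. Adding the three errors gives \eqref{node}.

\medskip\noindent\textit{Step b: telescoping.} The recurrent nodes visited by $Z_i$ are exactly the proper prefixes of $\tau(Z_i)$. Hence $Pf-U_{\tau(Z_i)}$ is the sum of $U_v-U_{vt_{v,i}}$ over these nodes. Averaging over $i$ gives
\begin{equation}\label{tele}
Pf=\frac1n\sum_{i=1}^nU_{\tau(Z_i)}+\sum_{v\in R}\frac{n_v}{n}\,\Delta_v .
\end{equation}
Let $F\subset R$ be finite. Using \eqref{node} on $F$, the bound $|\Delta_v|\le1$ outside $F$, and (ii), we obtain
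\[
\limsup_{n\to\infty}\ \sum_{v\in R}\frac{n_v}{n}\,E_n|\Delta_v|\le\sum_{v\in R\setminus F}p_v .
\]
The right side tends to $0$ as $F\uparrow R$. So the last sum in \eqref{tele} tends to $0$ in mean.

\medskip\noindent\textit{Step c: independent terms.} If $\tau(Z_i)$ is a leaf, then $U_{\tau(Z_i)}$ is the constant $f(Z_i)=Kf(Z_i)$. By (i), the other $\tau(Z_i)$ are the roots of disjoint subtrees, and the parameters in the $i$th subtree are updated by $Z_i$ alone. Taking expectations level by level replaces each DP by its normalized parameter, so again $E_nU_{\tau(Z_i)}=Kf(Z_i)$. Thus the $U_{\tau(Z_i)}$ are independent variables in $[0,1]$ with means $Kf(Z_i)$. Their average has variance at most $1/n$, and by (iii) its mean tends to $\pi^*f$. Together with Step b, this yields
\begin{equation}\label{conv}
E_n|Pf-\pi^*f|\longrightarrow0,\qquad \pi^\infty\text{-almost surely}.
\end{equation}

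Finally, since $\Zs$ is a separable metric space, there are continuous $f_j:\Zs\to[0,1]$ such that $d(P,P')=\sum_{j\ge1}2^{-j}|Pf_j-P'f_j|$ metrizes the weak topology \citep[Section II.6]{partha}. Almost surely, \eqref{conv} holds for all the $f_j$ at once. Then $E_nd(P,\pi^*)\to0$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{crit}}\label{pf2}

\begin{proof}
By Theorem \ref{main}, consistency is equivalent to $\pi^*=\pi$. For bounded measurable $f$, put
\[
f_2(x,m)=\int f(x,m,y)\,\bar\beta_{(x,m)}(dy),\qquad f_1(x)=\int f_2(x,m)\,\bar\beta_x(dm).
\]
In a draw from $K(z,\cdot)$, the first coordinate is $x$, and each later coordinate is either copied from $z$ or drawn from the prior guess at the current node. The value $y$ can be copied only if the second coordinate equals $m$. The probabilities $u(x)$ of copying $m$ and $w(x,m)$ of copying $y$ are
\[
(u,w)=\begin{cases}
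(1,\,1), & (x,m)\in R,\\[3pt]
\Big(1,\ \dfrac1{1+b_{(x,m)}}\Big), & x\in R,\ (x,m)\notin R,\\[10pt]
\Big(\dfrac1{1+b_x},\ \dfrac{1+\beta_x\{m\}}{1+b_x}\cdot\dfrac1{1+b_{(x,m)}}\Big), & x\notin R.
\end{cases}
\]
Note that $u<1$ exactly when $x\notin R$, and $w<1$ exactly when $(x,m)\notin R$. A draw of the second coordinate from its prior guess gives $f_2-f_1$ mean zero, and such a draw of the third coordinate gives $f-f_2$ mean zero. Therefore
\begin{equation}\label{K}
Kf=f_1+u\,(f_2-f_1)+w\,(f-f_2),
\end{equation}
and so
\begin{equation}\label{bias}
\pi f-\pi^*f=\int(1-u)(f_2-f_1)\,d\pi+\int(1-w)(f-f_2)\,d\pi .
\end{equation}
Conditioning on $X$ shows that (C1) makes the first integral vanish. Conditioning on $(X,M)$ shows that (C2) makes the second vanish. This proves sufficiency.

Conversely, suppose that $\pi^*=\pi$. For $f=1_{A\times B\times\Ys}$ we have $f=f_2$, and \eqref{bias} becomes
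\[
\int_A(1-u(x))\,\big[\pi_{M|X}(B\mid x)-\bar\beta_x(B)\big]\,\pi_X(dx)=0 .
\]
Letting $A$ range over the Borel sets and $B$ over a countable generating algebra gives (C1). The first integral in \eqref{bias} then vanishes for every $f$. Taking $f=1_{D\times C}$, with $D\subset\Xs\times\Ms$ and $C\subset\Ys$ Borel, we get
\[
\int_D(1-w(x,m))\,\big[\pi_{Y|XM}(C\mid x,m)-\bar\beta_{(x,m)}(C)\big]\,\pi_{XM}(dx,dm)=0,
\]
and (C2) follows in the same way.
\end{proof}

\end{document}
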